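\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf A short proof of the robust pointwise second-order necessary condition for singular stochastic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
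\noindent
We give a short proof of Jing's pointwise second-order necessary condition for singular stochastic optimal controls with model uncertainty. As in the original theorem, the control region is convex, the set of priors is convex and weakly compact, the coefficients are twice differentiable with bounded second derivatives and continuous in the parameter, and a Malliavin regularity condition is assumed. The monotonicity hypothesis of that theorem is not needed. Mixing two controls according to the sign of an early Brownian increment shows that a robust optimal control is optimal for a single prior, and this gives the integral condition. Averaging a needle variation over its starting time then gives the pointwise condition. The proof uses no second variational equation, no fundamental matrix and no Lebesgue differentiation theorem.
\end{abstract}

\bigskip
\noindent{\bf AMS subject classifications}. 93E20, 60H07, 60H10

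\bigskip
\noindent{\bf Key Words}. Stochastic optimal control, Model uncertainty, Second-order necessary conditions, Saddle point, Malliavin duality

\section{Introduction}

The maximum principle tests a control by asking whether it maximizes a Hamiltonian. When the first two derivatives of the Hamiltonian in the control variable vanish along the control, the usual local form of this test is empty. The control is then called singular in the classical sense, and one looks for conditions of higher order.

For stochastic systems with a convex control region and a controlled diffusion, second-order conditions in integral form were obtained by Bonnans and Silva \cite{BS}. Zhang and Zhang \cite{ZZ} found a pointwise condition for singular controls, expressed through Malliavin derivatives. Their method was carried over to more general constraints in \cite{FZZ} and to stochastic evolution equations in \cite{LZZ}. Jing \cite{Jing} adapted it to the model uncertainty of Hu and Wang \cite{HW}, which we now describe.

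A parameter $\gamma\in\Gamma$ selects the state equation
\begin{equation}\label{state}
\dif x_\gamma^u(t)=b_\gamma(t,x^u_\gamma(t),u(t))\,\dif t+\sigma_\gamma(t,x^u_\gamma(t),u(t))\,\dif W(t),\qquad x^u_\gamma(0)=x_0\in\R^n,
\end{equation}
and the random cost
\[
Z_\gamma(u):=\int_0^T f_\gamma(t,x^u_\gamma(t),u(t))\,\dif t+h_\gamma(x^u_\gamma(T)).
\]
The law of $\gamma$ is only known to lie in a set $\Lambda$. Put
\[
J(u;\lambda):=\int_\Gamma \E Z_\gamma(u)\,\lambda(\dif\gamma),\qquad
J(u):=\sup_{\lambda\in\Lambda}J(u;\lambda),\qquad
\Lambda^u:=\{\lambda\in\Lambda: J(u;\lambda)=J(u)\}.
\]

\begin{defi}
For $\beta\in[1,\infty)$, let $\U^\beta$ be the set of progressive processes $u$ with values in the control region $U\subset\R^m$ and with $\E\int_0^T|u(t)|^\beta\dif t<\infty$. A control $\bar u\in\U^\beta$ is \emph{optimal} if it minimizes $J$ over $\U^\beta$.
\end{defi}

The main theorem of \cite{Jing} (Theorem 3.11 there\footnote{We follow the version of \cite{Jing} that allows an unbounded control region and has hypotheses (H1)--(H6), with (H5) the monotonicity condition.}) says that, under hypotheses (H1)--(H6) recalled below, a singular optimal control satisfies the pointwise inequality of \cite{ZZ} integrated against one measure $\lambda^*\in\Lambda^{\bar u}$. Our purpose is to give a simpler proof of this theorem and of the integral conditions that precede it. The proof also dispenses with the monotonicity hypothesis (H5). It consists of three lemmas.

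\begin{enumerate}
\item \emph{The measure is chosen before any expansion} (Lemma \ref{saddle}). The controller can toss a coin at almost no cost by looking at the sign of $W(\delta)$ for small $\delta$. Hence the functions $J(u;\cdot)$ form a set with convex closure, and the minimax theorem gives a $\lambda^*$ such that $\bar u$ minimizes $J(\cdot\,;\lambda^*)$. This replaces the analysis of worst-case measures of perturbed controls in \cite{Jing}. That analysis has a gap, which we explain in Section \ref{secexample}.

\item \emph{Duality is used before Taylor's formula} (Lemma \ref{expansion}). Only the first variation of the state is then needed.

\item \emph{The needle variation is averaged over its starting time} (Lemma \ref{average}). We perturb the control exactly where the desired inequality fails, and pass to the limit by continuity of translations in $L^p$. The proof in \cite{Jing}, following \cite{ZZ}, writes the variation of the state with a fundamental matrix and its inverse and studies ten resulting terms. It also needs a differentiation lemma for iterated integrals, extraction of subsequences, and countable families of times and events. None of these is used here.
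\end{enumerate}
If (H5) is kept, as in \cite{Jing}, the first two lemmas can be skipped; see Remark \ref{remH5}.

Several ingredients come from earlier work. Pfeiffer \cite[Lemma 8]{Pf} mixed controls through an initial Brownian increment to show that the reachable terminal laws have convex closure, and used this to reduce nonlinear problems to standard ones. Lemma \ref{saddle} adapts his idea to a compact set of priors. The minimax theorem is used in \cite{HW,Jing}, where it is applied to variations of the cost. Expanding the Hamiltonian is a classical device, and the quadratic form it produces appears in \cite{BS}. The second adjoint equation is Peng's \cite{Peng}, and for one model and bounded $U$ the formula of Lemma \ref{expansion} is \cite[Proposition 3.2]{ZZ}. The use of Malliavin derivatives to treat the It\^o integral is due to \cite{ZZ}. An integration over the starting time also occurs in the proof of \cite[Lemma 2.1]{ZZ}, where it serves to extract a subsequence for one error term. Here it is applied to the whole inequality.

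Section \ref{secmall} recalls what we need from Malliavin calculus. Section \ref{secmain} states the hypotheses and the results, and Section \ref{secexample} gives an example. The integral condition is proved in Section \ref{secint} and the pointwise condition in Section \ref{secpoint}. The appendix states the basic estimates for stochastic equations and the minimax theorem.

\subsection*{Notations}

$W$ is a one-dimensional Brownian motion on $(\Omega,\F,\mathbb P)$, and $\mathbb F=\{\F_t\}_{t\in[0,T]}$ is its augmented natural filtration. Thus $\mathbb F$ is right-continuous and $\F_0$ is trivial. We write $\|\cdot\|_p$ for the norm of $L^p:=L^p([0,T]\times\Omega)$, and $L^p_{\mathbb F}$ for the subspace of progressive processes. The space $C^p_{\mathbb F}$ consists of the continuous adapted processes with $\|\varphi\|_{\infty,p}:=(\E\sup_t|\varphi(t)|^p)^{1/p}<\infty$. For a scalar function $\varphi$, the matrix $\partial_{xu}\varphi$ has size $m\times n$. Constants $C$ never depend on $\gamma$.

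For $p<\infty$, a measurable family of elements of the separable space $L^p_{\mathbb F}$ has a jointly measurable version. We always use such a version when integrating over the parameter.

\section{Preliminaries in Malliavin calculus}\label{secmall}

Let $\D$ be the Malliavin derivative and $\mathbb D^{1,2}$ its domain in $L^2(\Omega)$. For $F\in\mathbb D^{1,2}$ and $\nu\in L^2_{\mathbb F}$, both $\R^n$-valued, the duality formula \cite[Section 1.3]{Nu} reads
\begin{equation}\label{duality}
\E\Big\la \int_0^T\nu(s)\,\dif W(s),F\Big\ra=\E\int_0^T\la\nu(s),\D_sF\ra\,\dif s .
\end{equation}
If $F,F'\in\mathbb D^{1,2}$ are scalar, and $F$ and $\int_0^T|\D_sF|^2\dif s$ are bounded, then
\begin{equation}\label{leibniz}
FF'\in\mathbb D^{1,2}\quad\text{and}\quad \D(FF')=F'\,\D F+F\,\D F'.
\end{equation}
This follows by approximating $F'$ in $\mathbb D^{1,2}$ with smooth random variables, since both terms on the right then converge in $L^2$.

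As in \cite{ZZ,Jing}, a process $\varphi\in L^2_{\mathbb F}$ belongs to $\mathbb L^{1,2}_{2,\mathbb F}$ if $\varphi(t)\in\mathbb D^{1,2}$ for a.e.\ $t$, the derivative $\D_s\varphi(t)$ has a version in $L^2([0,T]^2\times\Omega)$, and there is $\nabla\varphi\in L^2$ such that
\[
\lim_{\alpha\to0^+}\int_0^T\sup_{s<t<(s+\alpha)\wedge T}\E|\D_s\varphi(t)-\nabla\varphi(s)|^2\,\dif s=0 .
\]
(The trace from the side $t<s$, also present in those papers, is zero for adapted processes.) We only use the consequence
\begin{equation}\label{trace}
\lim_{\alpha\to0^+}\frac1\alpha\iint_{0<t-s<\alpha}\E|\D_s\varphi(t)-\nabla\varphi(s)|^2\,\dif s\,\dif t=0,
\end{equation}
where $s,t$ range over $[0,T]$. By Jensen's inequality it implies
\begin{equation}\label{traceav}
\nabla\varphi(s)=\lim_{\alpha\to0^+}\frac1\alpha\int_s^{(s+\alpha)\wedge T}\D_s\varphi(t)\,\dif t\qquad\text{in }L^2 .
\end{equation}
Since $\D_s\varphi(t)$ is $\F_t$-measurable and $\mathbb F$ is right-continuous, it follows that $\nabla\varphi\in L^2_{\mathbb F}$.

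\section{Formulation and main results}\label{secmain}

The hypotheses are numbered as in \cite{Jing}.
\begin{description}
\item[(H1)] $U\subset\R^m$ is convex and nonempty.
\item[(H2)] $(\Gamma,\mathsf d)$ is a locally compact Polish space, and $\Lambda$ is a nonempty, convex, weakly compact set of Borel probability measures on it.
\item[(H3)] The maps $b_\gamma,\sigma_\gamma:[0,T]\times\R^n\times U\to\R^n$, $f_\gamma:[0,T]\times\R^n\times U\to\R$ and $h_\gamma:\R^n\to\R$ are Borel, and of class $C^2$ in $(x,u)$. A constant $L$, independent of $\gamma$, bounds the first derivatives of $b_\gamma,\sigma_\gamma$ and the second derivatives of all four maps. Moreover,
\begin{gather*}
|b_\gamma|+|\sigma_\gamma|+|\partial_xf_\gamma|+|\partial_uf_\gamma|+|\partial_xh_\gamma|\le L(1+|x|+|u|),\\
|f_\gamma|+|h_\gamma|\le L(1+|x|^2+|u|^2).
\end{gather*}
\item[(H4)] For each $N$, the four maps and their derivatives in $(x,u)$ of order at most two have a modulus of continuity in $\gamma$ that is uniform over $t\in[0,T]$, $|x|\le N$ and $u\in U$.
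\end{description}
In \cite{Jing}, (H3) also contains boundedness of $b_\gamma,\sigma_\gamma$ and further Lipschitz conditions. We do not need them.

Fix $\bar u\in\U^4$ and put $\bar x_\gamma:=x_\gamma^{\bar u}$. Derivatives written without arguments are evaluated at $(t,\bar x_\gamma(t),\bar u(t))$, or at $\bar x_\gamma(T)$ in the case of $h_\gamma$. We drop the index $\gamma$ when it is fixed. For $v\in L^4_{\mathbb F}$, the first variation $y=y^v_\gamma$ solves
\begin{equation}\label{var}
\dif y=(\partial_xb\,y+\partial_ub\,v)\,\dif t+(\partial_x\sigma\,y+\partial_u\sigma\,v)\,\dif W,\qquad y(0)=0 .
\end{equation}
The first adjoint equation and the Hamiltonian are
\begin{gather*}
\dif P_1=-\big(\partial_xb^\top P_1+\partial_x\sigma^\top Q_1-\partial_xf\big)\dif t+Q_1\,\dif W,\qquad P_1(T)=-\partial_xh,\\
H(t,x,u):=\la P_1(t),b(t,x,u)\ra+\la Q_1(t),\sigma(t,x,u)\ra-f(t,x,u).
\end{gather*}
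The second adjoint equation, whose unknowns are symmetric matrices, is
\begin{align*}
\dif P_2&=-\big(\partial_xb^\top P_2+P_2\partial_xb+\partial_x\sigma^\top P_2\partial_x\sigma+\partial_x\sigma^\top Q_2+Q_2\partial_x\sigma+\partial_{xx}H\big)\dif t+Q_2\,\dif W,\\
P_2(T)&=-\partial_{xx}h .
\end{align*}
Define
\begin{gather*}
\bS_\gamma:=\partial_{xu}H+\partial_ub^\top P_2+\partial_u\sigma^\top Q_2+\partial_u\sigma^\top P_2\partial_x\sigma,\qquad
R_\gamma:=\partial_{uu}H+\partial_u\sigma^\top P_2\partial_u\sigma,\\
I_\gamma(v):=\E\int_0^T\la\bS_\gamma(t)y^v_\gamma(t),v(t)\ra\,\dif t .
\end{gather*}
The next proposition collects the routine estimates. In particular, it gives a meaning to the integrals of these quantities over $\Gamma$.

\begin{prop}\label{routine}
Assume \emph{(H1)--(H4)}. Let $u,u'\in\U^4$ and $v\in L^4_{\mathbb F}$. Then
\begin{gather}
\|x^u_\gamma-x^{u'}_\gamma\|_{\infty,4}\le C\|u-u'\|_4,\qquad \|y^v_\gamma\|_{\infty,4}\le C\|v\|_4,\label{estxy}\\
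\E|Z_\gamma(u)-Z_\gamma(u')|\le C(1+\|u\|_4+\|u'\|_4)\|u-u'\|_4 .\label{estZ}
\end{gather}
The following are bounded continuous functions of $\gamma$, for $i=1,2$:
\[
Z_\gamma(u)\in L^1(\Omega),\quad y^v_\gamma\in C^4_{\mathbb F},\quad P_{i,\gamma}\in C^2_{\mathbb F},\quad
Q_{i,\gamma},\ \partial_uH_\gamma,\ R_\gamma,\ \bS_\gamma\in L^2_{\mathbb F},\quad I_\gamma(v)\in\R .
\]
\end{prop}

\begin{proof}
Lemma \ref{basic} gives \eqref{estxy} and $\|x^u_\gamma\|_{\infty,4}\le C(1+\|u\|_4)$, and then the bounds on $(P_1,Q_1)$ and $(P_2,Q_2)$ in this order. The other bounds, including \eqref{estZ}, follow from (H3) and H\"older's inequality.

Let $\gamma_k\to\gamma$. By Lemma \ref{basic},
\[
\|x^u_{\gamma_k}-x^u_\gamma\|_{\infty,4}\le C\|(b_{\gamma_k}-b_\gamma)(\cdot,x^u_\gamma,u)\|_4+C\|(\sigma_{\gamma_k}-\sigma_\gamma)(\cdot,x^u_\gamma,u)\|_4 ,
\]
which tends to $0$ by (H4) and dominated convergence. By (H4) again, each coefficient with index $\gamma_k$ and each of its derivatives, evaluated along $(x^u_{\gamma_k},u)$, converges in measure. The growth bounds and Vitali's theorem give convergence of $Z_{\gamma_k}(u)$ in $L^1$, and of the first derivatives of $f_{\gamma_k},h_{\gamma_k}$ in $L^2$. All the other derivatives are bounded. A bounded sequence converging in measure, multiplied by a sequence converging in $L^p$, converges in $L^p$. Hence Lemma \ref{basic}, applied to differences, gives in turn the convergence of $y^v$, $(P_1,Q_1)$ and $(P_2,Q_2)$. The remaining quantities converge by their definitions.
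\end{proof}

\begin{defi}\label{defsing}
The control $\bar u$ is \emph{singular in the classical sense} if, for every $\lambda\in\Lambda^{\bar u}$,
\[
\int_\Gamma\partial_uH_\gamma\,\lambda(\dif\gamma)=0\quad\text{and}\quad\int_\Gamma R_\gamma\,\lambda(\dif\gamma)=0\qquad\text{a.e. on }[0,T]\times\Omega .
\]
\end{defi}

The last two hypotheses of \cite{Jing} are the monotonicity condition and the Malliavin regularity condition.
\begin{description}
\item[(H5)] $I_\gamma(v)\le0$ for all $\gamma\in\Gamma$ and all $v\in L^4_{\mathbb F}$.
\item[(H6)] (i) $\bar u$ and all the $\bS_\gamma$ belong to $\mathbb L^{1,2}_{2,\mathbb F}$. The norms of $\bS_\gamma$ in $L^\infty$ and of $\D_\cdot\bS_\gamma(\cdot)$ in $L^2([0,T];L^\infty([0,T]\times\Omega))$ are bounded uniformly in $\gamma$.

(ii) The map $\gamma\mapsto\D_\cdot\bS_\gamma(\cdot)\in L^2([0,T]^2\times\Omega)$ is uniformly continuous.
\end{description}
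Under (H6), formula \eqref{traceav} shows that $\gamma\mapsto\nabla\bS_\gamma\in L^2_{\mathbb F}$ is a pointwise limit of continuous maps into $L^2$. It is therefore measurable.

The first result contains Theorem 3.9 and Corollary 3.10 of \cite{Jing}.

\begin{thm}\label{thmint}
Assume \emph{(H1)--(H4)}. Let $\bar u\in\U^\beta$, $\beta\ge4$, be optimal and singular in the classical sense. Then there is $\lambda^*\in\Lambda^{\bar u}$ such that
\begin{equation}\label{intcond}
\int_\Gamma I_\gamma(u-\bar u)\,\lambda^*(\dif\gamma)\le0\qquad\text{for all }u\in\U^4 .
\end{equation}
\end{thm}

The second result is the main theorem of \cite{Jing}, with (H5) omitted. For $a\in U$, write $w:=a-\bar u$ and define the process
\begin{equation}\label{defK}
K^a_\gamma:=\la\bS_\gamma\,\partial_ub_\gamma\,w,w\ra+\la\nabla\bS_\gamma\,\partial_u\sigma_\gamma\,w,w\ra-\la\bS_\gamma\,\partial_u\sigma_\gamma\,w,\nabla\bar u\ra .
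\end{equation}

\begin{thm}\label{thmpoint}
Assume \emph{(H1)--(H4)} and \emph{(H6)}. Let $\bar u\in\U^\beta$, $\beta\ge4$, be optimal and singular in the classical sense. Then there is $\lambda^*\in\Lambda^{\bar u}$ such that, for a.e.\ $\tau\in[0,T]$, almost surely,
\begin{equation}\label{pointcond}
\int_\Gamma K^a_\gamma(\tau)\,\lambda^*(\dif\gamma)\le0\qquad\text{for all }a\in U .
\end{equation}
\end{thm}

\begin{rem}\label{remH5}
Section \ref{secpoint} shows that, under (H1)--(H4) and (H6), any $\lambda^*\in\Lambda$ satisfying \eqref{intcond} satisfies \eqref{pointcond}. Hypothesis (H5) gives \eqref{intcond} at once for every measure, and $\Lambda^{\bar u}$ is nonempty because $J(\bar u;\cdot)$ is continuous on the compact set $\Lambda$. So Section \ref{secint} is not needed for the pointwise theorem as stated in \cite{Jing}. Its role is to prove the integral condition and to remove (H5).
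\end{rem}

\section{Motivating example}\label{secexample}

This example shows that (H5) is a real restriction, and explains why we do not expand $J$ itself. Take $n=m=T=1$, $x_0=0$, $U=[-1,1]$ and $\Gamma=[-1,1]\times\{-1,1\}$. Let $\Lambda$ be the set of all probability measures on $\Gamma$. For $\gamma=(c,e)$ put
\[
b_\gamma=u,\qquad \sigma_\gamma=f_\gamma=0,\qquad h_\gamma(x)=2cx-c^2+ex^2 .
\]
Maximizing over $\gamma$ gives $J(u)=(\E x^u(1))^2+\E[x^u(1)^2]$. Hence $\bar u=0$ is optimal, and $\Lambda^{\bar u}$ consists of the measures carried by $\{c=0\}$. We find $P_1=-2c$, $P_2=-2e$ and $Q_1=Q_2=0$, so that
\[
\partial_uH_\gamma=-2c,\qquad R_\gamma=0,\qquad\bS_\gamma=-2e,\qquad I_\gamma(v)=-e\,\E\Big[\Big(\int_0^1v\,\dif t\Big)^2\Big].
\]
Thus $\bar u$ is singular, and (H1)--(H4) and (H6) hold, while (H5) fails at $e=-1$. Conditions \eqref{intcond} and \eqref{pointcond} hold exactly when $\int e\,\dif\lambda^*\ge0$. In particular, not every element of $\Lambda^{\bar u}$ can serve as $\lambda^*$.

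The proof of \cite[Theorem 3.9]{Jing} passes through the identity
\[
\lim_{\varepsilon\to0^+}\frac{J(\bar u+\varepsilon v)-J(\bar u)}{\varepsilon^2}=-\int_\Gamma I_\gamma(v)\,\lambda(\dif\gamma)\qquad\text{for some }\lambda\in\Lambda^{\bar u}.
\]
Here, for $v\equiv1$, the left side is $2$ and the right side is at most $1$.\footnote{The example satisfies (H3) of \cite{Jing} when its first Lipschitz bound is read with $|x-x'|+|u-u'|$ on the right. As printed, that bound lacks $|u-u'|$ and would forbid any dependence of $b,\sigma$ on the control.} The gap is in Step 2 of that proof. An integral against a difference of two probability measures is estimated there by the total mass of the difference, which is zero, where its total variation is needed. The lost term is an instance of the envelope-like effect of \cite{Ka}. Theorem \ref{thmint} shows that the statement of \cite[Theorem 3.9]{Jing} is nevertheless true.

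\section{The proof of Theorem \ref{thmint}}\label{secint}

Throughout this section (H1)--(H4) hold.

\begin{lem}\label{saddle}
If $\bar u\in\U^\beta$, $\beta\ge4$, is optimal, then there is $\lambda^*\in\Lambda^{\bar u}$ such that $J(u;\lambda^*)\ge J(\bar u;\lambda^*)$ for all $u\in\U^4$.
\end{lem}

\begin{proof}
By Proposition \ref{routine}, each $J(u;\cdot)$ is continuous on $\Lambda$. Let $\mathcal M$ be the closure of $\{J(u;\cdot):u\in\U^\beta\}$ in $C(\Lambda)$ for the uniform norm. Every $\phi\in\mathcal M$ is affine and satisfies $\max_\Lambda\phi\ge J(\bar u)$. Also $J(u;\cdot)\in\mathcal M$ for every $u\in\U^4$, by \eqref{estZ} applied to the truncations $u\one_{\{|u|\le k\}}+\bar u\one_{\{|u|>k\}}\in\U^\beta$.

We claim that $\mathcal M$ is convex. Since it is closed, it suffices to show that it contains $\frac12J(u_1;\cdot)+\frac12J(u_2;\cdot)$ for $u_1,u_2\in\U^\beta$. For $\delta\in(0,T)$, let $u_i^\delta$ equal $\bar u$ on $[0,\delta]$ and $u_i$ on $(\delta,T]$. Put
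\[
A:=\{W(\delta)>0\},\qquad u^\delta:=\one_Au_1^\delta+\one_{A^c}u_2^\delta .
\]
The controls $u_1^\delta,u_2^\delta$ agree up to time $\delta$, and $A\in\F_\delta$. So $u^\delta\in\U^\beta$, and uniqueness for \eqref{state} gives $Z_\gamma(u^\delta)=\one_AZ_\gamma(u_1^\delta)+\one_{A^c}Z_\gamma(u_2^\delta)$. Write $\zeta_\gamma:=Z_\gamma(u_1)-Z_\gamma(u_2)$. Since $u_i^\delta\to u_i$ in $L^4$, \eqref{estZ} yields
\[
\E Z_\gamma(u^\delta)=\tfrac12\E Z_\gamma(u_1)+\tfrac12\E Z_\gamma(u_2)+\E\big[(\one_A-\tfrac12)\zeta_\gamma\big]+o(1)
\]
as $\delta\to0^+$, uniformly in $\gamma$. As $\mathbb P(A)=\frac12$, the third term is bounded in absolute value by
\[
r_\delta(\gamma):=\E\big|\E[\zeta_\gamma\mid\F_\delta]-\E\zeta_\gamma\big| .
\]
The function $r_\delta$ is bounded and continuous, by Proposition \ref{routine}. It decreases as $\delta\downarrow0$ by Jensen's inequality. Its limit is $0$ by backward martingale convergence, because $\F_{0+}$ is trivial. So the continuous functions $\lambda\mapsto\int r_\delta\,\dif\lambda$ decrease to $0$ on the compact set $\Lambda$, and by Dini's theorem they do so uniformly. This proves the claim.

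Apply Lemma \ref{minimax} to $(\lambda,\phi)\mapsto\phi(\lambda)$. It gives $\lambda^*\in\Lambda$ with
\[
\inf_{\phi\in\mathcal M}\phi(\lambda^*)=\inf_{\phi\in\mathcal M}\max_\Lambda\phi\ge J(\bar u).
\]
Hence $J(u;\lambda^*)\ge J(\bar u)\ge J(\bar u;\lambda^*)$ for all $u\in\U^4$. Taking $u=\bar u$ shows that $\lambda^*\in\Lambda^{\bar u}$.
\end{proof}

\begin{lem}\label{expansion}
Let $u,\bar u\in\U^4$, $v:=u-\bar u$, and $u^\varepsilon:=\bar u+\varepsilon v$ for $\varepsilon\in(0,1)$. The quantity
\[
\Delta_\gamma(\varepsilon):=\frac1{\varepsilon^2}\Big(\E Z_\gamma(u^\varepsilon)-\E Z_\gamma(\bar u)+\varepsilon\,\E\int_0^T\la\partial_uH_\gamma,v\ra\,\dif t\Big)
\]
is bounded uniformly in $(\varepsilon,\gamma)$, and for each $\gamma$,
\[
\lim_{\varepsilon\to0^+}\Delta_\gamma(\varepsilon)=-I_\gamma(v)-\frac12\,\E\int_0^T\la R_\gamma v,v\ra\,\dif t .
\]
\end{lem}

\begin{proof}
Fix $\gamma$, and put $x^\varepsilon:=x^{u^\varepsilon}$, $z^\varepsilon:=(x^\varepsilon-\bar x)/\varepsilon$ and $y:=y^v$. By \eqref{estxy}, $\|z^\varepsilon\|_{\infty,4}\le C\|v\|_4$. The process $z^\varepsilon$ solves \eqref{var} with each derivative replaced by its average over the segment from $(\bar x,\bar u)$ to $(x^\varepsilon,u^\varepsilon)$. These averages are bounded and converge in measure to the coefficients of \eqref{var}. So $z^\varepsilon\to y$ in $C^4_{\mathbb F}$ by Lemma \ref{basic}.

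We use It\^o's formula twice. Both times the stochastic integrand $\psi$ satisfies $\E(\int_0^T|\psi|^2\dif t)^{1/2}<\infty$, by Proposition \ref{routine} and H\"older's inequality, so the stochastic integral has mean zero. Applied to $\la P_1,x^\varepsilon-\bar x\ra$, the formula gives the exact identity
\begin{align*}
\varepsilon^2\Delta(\varepsilon)={}&\E\big[h(x^\varepsilon(T))-h(\bar x(T))-\varepsilon\la\partial_xh,z^\varepsilon(T)\ra\big]\\
&-\E\int_0^T\big[H(t,x^\varepsilon,u^\varepsilon)-H(t,\bar x,\bar u)-\varepsilon\la\partial_xH,z^\varepsilon\ra-\varepsilon\la\partial_uH,v\ra\big]\dif t .
\end{align*}
Both brackets are remainders of first-order Taylor expansions. The Hessian of $h$ is continuous and bounded by $L$. The Hessian of $H(t,\cdot,\cdot)$ is continuous and bounded by $C(1+|P_1|+|Q_1|)$, whose $L^2$ norm is bounded in $\gamma$. Taylor's formula with integral remainder therefore gives $|\Delta(\varepsilon)|\le C\|v\|_4^2$. Together with $z^\varepsilon\to y$ and dominated convergence, it also gives
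\[
\lim_{\varepsilon\to0^+}2\Delta(\varepsilon)=\E\la\partial_{xx}h\,y(T),y(T)\ra-\E\int_0^T\big[\la\partial_{xx}H\,y,y\ra+2\la\partial_{xu}H\,y,v\ra+\la\partial_{uu}H\,v,v\ra\big]\dif t .
\]
It\^o's formula for $\la P_2y,y\ra$ gives
\[
\E\la\partial_{xx}h\,y(T),y(T)\ra=\E\int_0^T\big[\la\partial_{xx}H\,y,y\ra-2\la(\bS-\partial_{xu}H)y,v\ra-\la(R-\partial_{uu}H)v,v\ra\big]\dif t .
\]
Substituting this into the previous line proves the lemma.
\end{proof}

\begin{proof}[The proof of Theorem \ref{thmint}]
Take $\lambda^*$ from Lemma \ref{saddle}, and let $u\in\U^4$ and $v=u-\bar u$. Integrate the conclusion of Lemma \ref{expansion} against $\lambda^*$. Since $\lambda^*\in\Lambda^{\bar u}$, the terms with $\partial_uH_\gamma$ and $R_\gamma$ vanish by Definition \ref{defsing} and Fubini's theorem. By dominated convergence,
\[
0\le\frac{J(u^\varepsilon;\lambda^*)-J(\bar u;\lambda^*)}{\varepsilon^2}=\int_\Gamma\Delta_\gamma(\varepsilon)\,\lambda^*(\dif\gamma)\longrightarrow-\int_\Gamma I_\gamma(v)\,\lambda^*(\dif\gamma).\qedhere
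\]
\end{proof}

\section{The proof of Theorem \ref{thmpoint}}\label{secpoint}

Throughout this section (H1)--(H4) and (H6) hold, and $\bar u\in\U^4$.

\subsection{A technical lemma}

Fix $a\in U$ and a progressive process $\theta$ with values in $\{0,1\}$, and let $w=a-\bar u$. For $0<\alpha<T$ and $0\le\tau\le T-\alpha$, consider the needle variation
\[
v_{\tau,\alpha}(t):=\theta(\tau)\,\one_{[\tau,\tau+\alpha]}(t)\,w(t).
\]
The process $\bar u+v_{\tau,\alpha}$ is progressive and equals either $a$ or $\bar u$ at each point, so it belongs to $\U^4$.

\begin{lem}\label{average}
For each $\gamma\in\Gamma$,
\begin{equation}\label{avlimit}
\lim_{\alpha\to0^+}\frac2{\alpha^2}\int_0^{T-\alpha}I_\gamma(v_{\tau,\alpha})\,\dif\tau=\E\int_0^T\theta(\tau)K^a_\gamma(\tau)\,\dif\tau .
\end{equation}
The expression under the limit is bounded uniformly in $\gamma$ and in small $\alpha$. The norms $\|\nabla\bS_\gamma\|_2$ and $\|K^a_\gamma\|_1$ are bounded uniformly in $\gamma$.
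\end{lem}

\begin{proof}
Fix $\gamma$ and put $G:=\bS^\top w\in L^4$. By (H6)(i) and \eqref{leibniz}, for a.e.\ $t$ we have $G(t)\in\mathbb D^{1,2}$ and
\begin{equation}\label{DG}
\D_sG(t)=\D_s\bS(t)^\top w(t)-\bS(t)^\top\D_s\bar u(t).
\end{equation}
Let $y$ solve \eqref{var} with $v=v_{\tau,\alpha}$. It depends measurably on $\tau$, since $v\mapsto y^v$ is a bounded linear map. It vanishes on $[0,\tau]$, and $\theta(\tau)y=y$ by uniqueness. On $[\tau,\tau+\alpha]$ its drift and diffusion coefficients are
\[
\mu:=\partial_xb\,y+\theta(\tau)\,\partial_ub\,w,\qquad\nu:=\partial_x\sigma\,y+\theta(\tau)\,\partial_u\sigma\,w .
\]
The duality formula \eqref{duality} therefore gives
\[
I(v_{\tau,\alpha})=\int_\tau^{\tau+\alpha}\E\la y(t),G(t)\ra\,\dif t
=\int_\tau^{\tau+\alpha}\!\!\int_\tau^t\E\big[\la\mu(s),G(t)\ra+\la\nu(s),\D_sG(t)\ra\big]\dif s\,\dif t .
\]

Substitute $s=\tau+\alpha p$ and $t=\tau+\alpha q$, and integrate in $\tau$. We obtain
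\begin{equation}\label{onX}
\frac2{\alpha^2}\int_0^{T-\alpha}I(v_{\tau,\alpha})\,\dif\tau=\int_X\big[\la\mu(s),G(t)\ra+\la\nu(s),\D_sG(t)\ra\big],
\end{equation}
where $X:=[0,T]\times\Omega\times\{0<p<q<1\}$ carries the finite measure $2\,\dif\tau\,\dif\mathbb P\,\dif p\,\dif q$. This space does not depend on $\alpha$. Functions of $s$ or $t$ are regarded as functions on $X$ and are set to $0$ where $\tau>T-\alpha$. As $\alpha\to0^+$, three facts hold.

\smallskip
(a) \emph{If $\varphi\in L^k$ with $k\in\{2,4\}$, then $\varphi(s)$ and $\varphi(t)$ tend to $\varphi(\tau)$ in $L^k(X)$, with norms at most $\|\varphi\|_k$.} This is the continuity of time translations in $L^k$.

\smallskip
(b) \emph{$y(s)\to0$ in $L^4(X)$.} Indeed, by \eqref{estxy},
\[
\int_X|y(s)|^4\le C\int_0^{T-\alpha}\|v_{\tau,\alpha}\|_4^4\,\dif\tau\le C\alpha\|w\|_4^4 .
\]

(c) \emph{For $\varphi=\bS$ and $\varphi=\bar u$, $\D_s\varphi(t)\to\nabla\varphi(\tau)$ in $L^2(X)$.} For given $s<t$, the times $\tau$ with $\tau<s<t<\tau+\alpha$ fill an interval of length at most $\alpha$. So every measurable $\psi(s,t,\omega)$ satisfies
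\begin{equation}\label{strip}
\int_X|\psi(s,t)|^2\le\frac2\alpha\iint_{0<t-s<\alpha}\E|\psi(s,t)|^2\,\dif s\,\dif t .
\end{equation}
Take $\psi=\D_s\varphi(t)-\nabla\varphi(s)$, use \eqref{trace}, and then apply (a) to $\nabla\varphi$.

\smallskip
By (a) and (b), in $L^4(X)$,
\[
\mu(s)\to(\theta\,\partial_ub\,w)(\tau),\qquad\nu(s)\to(\theta\,\partial_u\sigma\,w)(\tau),\qquad G(t)\to G(\tau).
\]
By (a) and (c), each term of \eqref{DG} is the product of a factor converging in $L^2(X)$ and a factor converging in $L^4(X)$. Hence
\[
\D_sG(t)\to\big((\nabla\bS)^\top w-\bS^\top\nabla\bar u\big)(\tau)\qquad\text{in }L^{4/3}(X).
\]
By H\"older's inequality, the integrand in \eqref{onX} converges in $L^1(X)$. Its limit is $\theta(\tau)K^a(\tau)$ by \eqref{defK}. This proves \eqref{avlimit}.

It remains to check that the norms of all these factors are bounded uniformly in $\gamma$ and in small $\alpha$. For $\D_s\bS_\gamma(t)$ this follows from \eqref{strip} and (H6)(i). The factor $\D_s\bar u(t)$ converges and does not depend on $\gamma$. The other factors are bounded by (a), (b), (H3) and (H6)(i). The bounds pass to the limits $\nabla\bS_\gamma$ and, taking $\theta\equiv1$, $K^a_\gamma$.
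\end{proof}

\subsection{The proof of Theorem \ref{thmpoint}}

\begin{proof}
Let $\lambda^*$ satisfy \eqref{intcond}; Theorem \ref{thmint} provides such a measure in $\Lambda^{\bar u}$. Fix $a\in U$. The process $K^a:=\int_\Gamma K^a_\gamma\,\lambda^*(\dif\gamma)$ is progressive, and it is integrable by Lemma \ref{average}. Choose
\[
\theta:=\one_{\{K^a>0\}} .
\]
Integrate \eqref{avlimit} against $\lambda^*$. Dominated convergence, Fubini's theorem and \eqref{intcond} give
\[
\E\int_0^T\big(K^a(\tau)\big)^+\dif\tau=\lim_{\alpha\to0^+}\frac2{\alpha^2}\int_0^{T-\alpha}\!\!\int_\Gamma I_\gamma(v_{\tau,\alpha})\,\lambda^*(\dif\gamma)\,\dif\tau\le0 .
\]
Thus $K^a\le0$ a.e.\ on $[0,T]\times\Omega$. Outside one null set, this holds for all $a$ in a countable dense subset of $U$, and $\int_\Gamma(|\bS_\gamma|+|\nabla\bS_\gamma|)\,\lambda^*(\dif\gamma)$ is finite. At such points $K^a$ is a polynomial in $a$, so the inequality extends to all $a\in U$.
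\end{proof}

\appendix
\section*{Appendix}
\section{Standard results}

The first lemma contains the basic estimates for Lipschitz equations; see \cite[Chapters 3 and 4]{Zh}.

\begin{lem}\label{basic}
Let $\mu(t,x)$, $\nu(t,x)$ and $g(t,P,Q)$ be progressive random functions that are $L$-Lipschitz in their finite-dimensional space variables.

\emph{(i)} Let $p\ge2$ and $\mu(\cdot,0),\nu(\cdot,0)\in L^p_{\mathbb F}$. The equation $\dif x=\mu(t,x)\dif t+\nu(t,x)\dif W$, $x(0)=x_0$, has a unique solution, and
\[
\|x\|_{\infty,p}\le C\big(|x_0|+\|\mu(\cdot,0)\|_p+\|\nu(\cdot,0)\|_p\big).
\]

\emph{(ii)} Let $\xi\in L^2(\Omega,\F_T)$ and $g(\cdot,0,0)\in L^2_{\mathbb F}$. The equation $\dif P=-g(t,P,Q)\dif t+Q\,\dif W$, $P(T)=\xi$, has a unique solution in $C^2_{\mathbb F}\times L^2_{\mathbb F}$, and
\[
\|P\|_{\infty,2}+\|Q\|_2\le C\big(\|\xi\|_{L^2(\Omega)}+\|g(\cdot,0,0)\|_2\big).
\]
The constants depend only on $p$, $L$, $T$ and the dimensions.
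\end{lem}

The difference of two solutions solves an equation of the same type. So the lemma also bounds that difference by the difference of the data, with the coefficients evaluated along either one of the two solutions.

The second lemma is a special case of Sion's theorem \cite{Si}.

\begin{lem}[Minimax Theorem]\label{minimax}
Let $\mathcal N$ and $\mathcal M$ be nonempty convex subsets of Hausdorff topological vector spaces, with $\mathcal N$ compact. If $F:\mathcal N\times\mathcal M\to\R$ is affine and continuous in each variable separately, then
\[
\max_{\lambda\in\mathcal N}\inf_{\phi\in\mathcal M}F(\lambda,\phi)=\inf_{\phi\in\mathcal M}\max_{\lambda\in\mathcal N}F(\lambda,\phi).
\]
\end{lem}

\end{document}
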